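\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathbb A}
\newcommand{\cC}{\mathcal C}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lw}{lw}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Flt}{Flt}
\setlist[enumerate]{label=\textup{(\roman*)}}

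\title[Rational Escape Exponents]{Rational Escape Exponents in Mixed-Integer Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast nearly optimal solutions of a mixed-integer convex program escape to infinity when the infimum is not attained. For every convex semialgebraic program with algebraic data, in particular every rational mixed-integer semidefinite program, the least error available within radius $R$ is $R^{-\nu+o(1)}$ for a computable positive rational number $\nu$. This number also governs objective tilting and power regularization. No constraint qualification or asymptotic expansion is assumed. The laws follow from a structure theorem: on a logarithmic scale, the mixed-integer points of a convex semialgebraic set converge to a finite union of rational polyhedral cones, determined by volumes of rational projections of rational sections. The same laws hold for almost every member of a semialgebraic family defined over the rationals. The proof uses Schmidt's Subspace Theorem, and the mere existence of the exponent implies Roth's theorem. For ellipsoidal second-order cone programs in integers we compute all boundary exponents.
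\end{abstract}

\maketitle

\section{Introduction}

A feasible mixed-integer linear program with rational data is either unbounded or solvable \cite{Meyer}. Nonlinear convex constraints allow a third outcome, in which a finite infimum is approached only by points that leave every bounded set. The natural question is then how large a solution must be to reach a given accuracy. For a closed convex set $C\subset\R^n$ and $0\le p\le n$, put $C_\Z:=C\cap(\Z^p\times\R^{n-p})$ and
\begin{equation}\label{eq:values}
 v:=\inf_{x\in C_\Z}c^\T x,\qquad
 v_R:=\min\{c^\T x:x\in C_\Z,\ \norm x\le R\}.
\end{equation}

Nguyen \cite{Nguyen} studied this question for continuous problems over asymptotically conic epigraphs. Assuming a defect of the form $\kappa r^{-\nu}$ at infinity, that paper shows that one exponent controls three approximation schemes. Accuracy $\eta$ requires radius $\eta^{-1/\nu}$, an objective tilt of size $\mu$ selects radius $\mu^{-1/(\nu+1)}$, and a penalty of degree $q$ and weight $\lambda$ selects radius $\lambda^{-1/(\nu+q)}$. We ask which programs have such an exponent.

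When $p=0$ and $C$ is semialgebraic, a Puiseux expansion of $v_R$ supplies one. With integer variables, $v_R$ need not be semialgebraic. It can have infinitely many jumps, located at exceptionally good rational approximations, and the infimum can be unattained although the relaxation is solvable. For arbitrary real data there may be no exponent at all, even with two integer variables and linear constraints.

We prove that the exponent always exists for algebraic data. If $C$ is semialgebraic and $v$ is finite and unattained, Theorem~\ref{thm:trichotomy} shows that $v$ is algebraic and
\[
 v_R-v=R^{-\nu+o(1)},\qquad \nu\in\Q_{>0}.
\]
The three scaling laws follow, up to $o(1)$ in the exponents (Theorem~\ref{thm:laws}). For constraints of degree at most $d$, the number $\nu$ lies in a finite set depending only on $n$ and $d$. It satisfies $d^{-O(n)}\le\nu\le d^{O(n)}$, which is the range already found in continuous problems. The value $v$ and the exponent $\nu$ are computable, although the proof gives no effective bound on the $o(1)$ term.

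The underlying result concerns any number of scales at once. Let $g_1,\dots,g_r$ be affine functions with algebraic coefficients that are positive on $C$. Theorem~\ref{thm:limit} states that the sets
\[
 \{(\log_t g_1(x),\dots,\log_t g_r(x)):x\in C_\Z\}
\]
converge, as $t\to\infty$, to a finite union of rational polyhedral cones. Theorem~\ref{thm:chambers} identifies the limit. Away from finitely many hyperplanes of exponents, mixed-integer points exist at a prescribed scale exactly when, in some fixed rational section, every rational projection of the relaxation has volume tending to infinity.

The closest earlier result in optimization is due to Khachiyan and Porkolab \cite{KP}. If a convex set in $\R^n$ is defined by integer polynomials of degree $d$ and bit length $l$ and contains an integer point, they find one of bit length $ld^{O(n^4)}$. Singly exponential bounds are known when the defining polynomials are quasiconvex \cite{BKMS}. Applied to sublevel sets, such results bound the required radius by a power of $1/\eta$. They do not determine the rate of a given instance or show that it has one. Related qualitative work treats mixed-integer representability \cite{LVZ}, finiteness of integrality gaps \cite{KM}, and attainment for quadratic objectives \cite{DS}. Without integer variables, polyhedrality of logarithmic limit sets is a theorem of Alessandrini \cite{Ale}, following work of Bergman and of Bieri and Groves over $\mathbb C$.

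Our arithmetic input is the Subspace Theorem \cite{Schmidt}. The degree of a rational subspace, and the passage to a minimal subspace containing infinitely many solutions, are borrowed from its parametric form; see Faltings and W\"ustholz \cite{FW} and Breuillard and de Saxc\'e \cite{BS}. Branching on a flat direction goes back to Lenstra \cite{Lenstra}, and the use of volumes of lattice projections to Kannan and Lov\'asz \cite{KL}. The Subspace Theorem concerns fixed linear forms, whereas sublevel sets of a convex program are curved and move with the parameter. The main geometric step shows that convexity forces their size and position to be measured by one fixed system of algebraic affine functions. A second step makes the resulting reduction in dimension uniform over all scales in a polyhedral chamber.

Section~\ref{sec:prelim} states the tools. Section~\ref{sec:families} treats one-parameter families, and Section~\ref{sec:limits} proves the structure theorem. Sections~\ref{sec:boundary} and~\ref{sec:laws} deduce the exponent and the scaling laws. Section~\ref{sec:ellipsoid} solves the integer version of the ellipsoidal model of \cite{Nguyen}, where the square-root law can fail. Section~\ref{sec:roth} explains the connection with Roth's theorem and the role of the hypotheses.

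\section{Semialgebraic and Diophantine preliminaries}\label{sec:prelim}

The norm $\norm\cdot$ is Euclidean, and $\pi:\R^n\to\R^p$ is the projection onto the integer coordinates. The symbol $\asymp$ denotes equality up to constant factors for large values of the parameter. We write $\A$ for the real algebraic numbers and $\F$ for a real closed subfield of $\R$.

We use the following facts from \cite{BCR,BPR}. First-order formulas with coefficients in $\F$ define sets that are semialgebraic over $\F$. A nonempty set of this kind has a point over $\F$, so a linear subspace of this kind has a basis over $\F$. Semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic function of $t$ has a Puiseux expansion at infinity; unless eventually zero, it is asymptotic to $\kappa t^w$ with $\kappa\ne0$ and $w\in\Q$. Finally, eliminating $n$ existential variables from a formula of degree at most $d$, $d\ge2$, gives sign conditions on polynomials of degree at most
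\begin{equation}\label{eq:D}
 D=D(n,d)=d^{O(n)},
\end{equation}
whatever the number of polynomials and their coefficients \cite[Theorem~14.16]{BPR}.

A \emph{lattice flat} is the affine hull of a nonempty subset of $\Z^p$. We identify a lattice flat of dimension $j$, together with its integer points, with $(\R^j,\Z^j)$. The lattice width of $Z\subset\R^p$ is
\[
 \lw(Z):=\inf_{k\in\Z^p\setminus\{0\}}\ \sup_{z,z'\in Z}k^\T(z-z').
\]
By Khinchine's flatness theorem \cite{KL}, there is a constant $\Flt(p)$ such that every convex set with nonempty interior and $\lw(Z)>\Flt(p)$ contains an integer point. The noncompact case follows by exhausting the interior with convex bodies containing a fixed ball, since the ball has width at most $\Flt(p)$ for only finitely many $k$.

\begin{definition}
We call $\F$ a \emph{Schmidt field} if, for all $j\ge2$, all linearly independent linear forms $L_1,\dots,L_j$ on $\R^j$ over $\F$, and all $\eps>0$, the nonzero integer solutions of
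\[
 |L_1(x)\cdots L_j(x)|\le\norm x^{-\eps}
\]
lie in finitely many proper rational subspaces.
\end{definition}

The Subspace Theorem \cite{Schmidt} says that $\A$ is a Schmidt field. Its extension \cite[Theorem~1]{BS} gives the same conclusion for the rows of $\phi(\xi)$, for almost every $\xi\in U$, whenever $U\subset\R^k$ is open and connected, $\phi:U\to\mathrm{GL}_j(\R)$ is analytic, and the Zariski closure of $\phi(U)$ is defined over $\overline\Q$.

\begin{proposition}\label{prop:ae}
For almost every $\xi\in\R^k$, the real numbers algebraic over $\Q(\xi)$ form a Schmidt field.
\end{proposition}

\begin{proof}
We may assume that the coordinates of $\xi$ are algebraically independent. By the implicit function theorem, every invertible matrix over this field equals $\phi(\xi)$ for an analytic map $\phi:U\to\mathrm{GL}_j(\R)$, semialgebraic over $\A$, on a rational ball $U$. The algebraic points $\phi(U\cap\Q^k)$ are dense in $\phi(U)$, so the cited theorem applies. There are only countably many such maps.
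\end{proof}

From now on $\F$ is a Schmidt field. Our results therefore cover all algebraic data. By cell decomposition, they also cover almost every member of any family of data that is semialgebraic over $\A$, such as almost every objective on an attainment boundary.

Let $U$ be a real vector space with a lattice. Call a sequence of nonzero lattice vectors \emph{generic in $U$} if each proper rational subspace contains only finitely many of its terms. Every sequence of nonzero lattice vectors has a subsequence generic in some rational subspace: take one of least dimension containing infinitely many terms.

\begin{lemma}\label{lem:generic}
Let $(x_k)$ be generic in $U$, let $L_1,\dots,L_j$ be a basis of $U^*$ over $\F$, and let $t_k\to\infty$. If $L_i(x_k)=O(t_k^{\beta_i})$ for every $i$, then $\sum_i\beta_i\ge0$.
\end{lemma}

\begin{proof}
Suppose the sum is negative. If $j=1$, then $x_k\to0$, which is impossible. If $j\ge2$, then $\norm{x_k}$ is bounded by a power of $t_k$. Hence $\prod_i|L_i(x_k)|\le\norm{x_k}^{-\eps}$ for some $\eps>0$ and all large $k$, contradicting genericity.
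\end{proof}

We also need a form of Liouville's inequality.

\begin{lemma}\label{lem:liouville}
Let $\phi$ be a function that is semialgebraic over $\F$. There is $B$ such that, at every integer point $z$ of its domain, either $\phi(z)=0$ or $|\phi(z)|\ge(2+\norm z)^{-B}$.
\end{lemma}

\begin{proof}
Let $L$ be a linear form on $\R^s$ whose coefficients lie in $\F$ and are independent over $\Q$. Only finitely many nonzero integer vectors satisfy $|L(x)|\le\norm x^{-s}$. Otherwise, take a sequence of distinct solutions generic in some $U$, complete $L|_U$ to a basis with coordinate functions, and apply Lemma~\ref{lem:generic} with $t_k=\norm{x_k}$. This gives $-s+\dim U-1\ge0$, which is false.

Every polynomial over $\F$ has the form $L(P_1,\dots,P_s)$ with such an $L$ and integer polynomials $P_i$. The lemma follows for polynomials. In general, $\phi(z)$ is a root of some $P(z,\cdot)\not\equiv0$, where $P$ is one of the finitely many polynomials describing the graph of $\phi$. The nonzero coefficients of $P(z,\cdot)$ are bounded above and below in modulus by powers of $2+\norm z$. Cauchy's bound for nonzero roots finishes the proof.
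\end{proof}

\section{Integer solvability through rational projections}\label{sec:families}

Let $(Z_t)_{t\ge t_0}$ be a family of convex subsets of $\R^p$ with nonempty interior, where $p\ge1$, and assume the family is semialgebraic over $\F$. For an affine function $\ell$, put
\[
 N_t(\ell):=\sup_{z\in Z_t}|\ell(z)|.
\]
Because $\ell$ may have a constant term, $N_t$ records position as well as shape. We call the family \emph{doubling} if the same affine functions are bounded on every $Z_t$, and $N_t\le KN_{2t}$ for some constant $K$.

Let $E$ be the real span of the affine functions with integer coefficients that are bounded on $Z_t$. It contains the constant function $\one$, and each $N_t$ is a norm on $E$. Define the \emph{weight} $w(\ell)\in\Q$ by $N_t(\ell)\asymp t^{w(\ell)}$, with $w(0)=-\infty$. The sets
\[
 E_\tau:=\{\ell\in E:w(\ell)\le\tau\},\qquad\tau\in\Q,
\]
form a chain of subspaces, so there are finitely many weights. Each $E_\tau$ is given by a first-order formula over $\F$ and therefore has a basis over $\F$.

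A basis $(e_i)$ of a subspace $V\subset E$ is \emph{adapted} if every $V\cap E_\tau$ is spanned by some of its members. The number
\[
 \deg V:=\sum_iw(e_i)
\]
does not depend on the adapted basis. An adapted basis of $V'\subset V$ extends to one of $V$, because the successive quotients of the chain $V'\cap E_\tau$ embed in those of $V\cap E_\tau$. For rational subspaces, all these bases can be chosen over $\F$.

\begin{theorem}\label{thm:basis}
Let $(Z_t)$ be doubling and let $(e_i)$ be an adapted basis of $V\subset E$. Uniformly in the real coefficients $s_i$,
\begin{equation}\label{eq:split}
 N_t\Bigl(\sum_is_ie_i\Bigr)\asymp\max_i|s_i|\,t^{w(e_i)}.
\end{equation}
If $P:\R^p\to\R^j$ is a linear surjection and $V$ is spanned by $\one$ and the components of $P$, then
\begin{equation}\label{eq:volume}
 \vol P(Z_t)\asymp t^{\deg V}.
\end{equation}
\end{theorem}

\begin{proof}
Write $N_t^0$ for the norm on the right of \eqref{eq:split}. The triangle inequality gives $N_t=O(N_t^0)$. For each fixed $f\in V$, adaptedness gives $N_t(f)\asymp N_t^0(f)$.

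Suppose the uniform lower bound fails. The minimum of $N_t$ on the unit sphere of $N_t^0$ is semialgebraic in $t$, so it tends to zero. Choose a semialgebraic curve of minimizers and truncate its Puiseux expansion at a sufficiently negative order. We obtain
\[
 \ell(t)=\sum_{i=1}^Jt^{\gamma_i}f_i,\qquad
 N_t^0(\ell(t))\to1,\qquad N_t(\ell(t))\to0,
\]
with fixed $f_i\in V$ and distinct $\gamma_i$. For $k=0,\dots,J-1$, doubling gives
\[
 N_t\Bigl(\sum_i2^{k\gamma_i}t^{\gamma_i}f_i\Bigr)
 =N_t(\ell(2^kt))\le K^kN_{2^kt}(\ell(2^kt))\longrightarrow0.
\]
The Vandermonde matrix $(2^{k\gamma_i})$ is invertible, so $t^{\gamma_i}N_t(f_i)\to0$ for every $i$. Since $f_i$ is fixed, $t^{\gamma_i}N_t^0(f_i)\to0$ as well. Thus $N_t^0(\ell(t))\to0$, a contradiction.

For \eqref{eq:volume}, put $Q=P(Z_t)$. The closed convex hull of $\pm(\{1\}\times Q)$ is the dual unit ball of $N_t|_V$, so its volume is $\asymp t^{\deg V}$. This volume and $\vol Q$ are both comparable, with constants depending only on $j$, to the supremum of $|\det((1,y_0),\dots,(1,y_j))|$ over $y_i\in Q$.
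\end{proof}

\begin{definition}
A family of convex sets $Z_t\subset\R^p$ is \emph{ample} if $Z_t\ne\emptyset$ for large $t$ and $\vol P(Z_t)\to\infty$ for every rational linear surjection $P:\R^p\to\R^j$, $j\ge1$. Infinite volume is allowed. For $p=0$ only nonemptiness is required.
\end{definition}

An unbounded convex set with nonempty interior has infinite volume. By \eqref{eq:volume}, a doubling family is therefore ample exactly when
\begin{equation}\label{eq:ample}
 \deg V>0\quad\text{for every rational $V$ with }\R\one\subsetneq V\subset E.
\end{equation}

\begin{theorem}\label{thm:points}
Let $(Z_t)$ be doubling.
\begin{enumerate}
\item If it is ample, there is $\eps>0$ such that $\lw(Z_t)\ge t^\eps$ for all large $t$. In particular, $Z_t$ contains an integer point for all large $t$.
\item Let $V\subset E$ be a nonzero rational subspace with $\deg V<\deg V'$ for every rational $V'\subsetneq V$, including $V'=0$. Then, for all large $t$, every function in $V$ vanishes on $Z_t\cap\Z^p$.
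\end{enumerate}
\end{theorem}

\begin{proof}
(i) Degrees take finitely many values, so we can choose $\eps>0$ with $\deg V>p\eps$ for all $V$ in \eqref{eq:ample}. Suppose $\lw(Z_{t_k})<t_k^\eps$ with $t_k\to\infty$. Subtracting an integer from a linear form of small width gives nonconstant integer affine functions $\ell_k\in E$ with $N_{t_k}(\ell_k)\le t_k^\eps+1$. Along a subsequence, their classes modulo constants are generic in $V/\R\one$ for some rational $V\supsetneq\R\one$.

Take an adapted basis $\one,e_1,\dots,e_j$ of $V$ over $\F$. The coefficients of $e_1,\dots,e_j$ form a basis of $(V/\R\one)^*$. By \eqref{eq:split}, the $i$th coefficient of $\ell_k$ is $O(t_k^{\eps-w(e_i)})$. Since $w(\one)=0$, Lemma~\ref{lem:generic} gives $j\eps\ge\deg V$. This is a contradiction, because $j\le p$.

(ii) Otherwise there are $t_k\to\infty$ and $z_k\in Z_{t_k}\cap\Z^p$ such that evaluation at $z_k$ is a nonzero lattice vector of $V^*$. Along a subsequence, these vectors are generic in a rational subspace $U\subset V^*$. Its annihilator $V'$ is a proper rational subspace of $V$.

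Extend an adapted basis of $V'$ to one of $V$ by adding $e_1,\dots,e_j$ over $\F$. These functions form a basis of $U^*=V/V'$, and $e_i(z_k)=O(t_k^{w(e_i)})$. Lemma~\ref{lem:generic} gives $\deg V-\deg V'\ge0$, contrary to the hypothesis.
\end{proof}

\section{Logarithmic limits of mixed-integer convex sets}\label{sec:limits}

Let $\cC\subset\R^n$ be convex and semialgebraic over $\F$, described by polynomials of degree at most $d$. It need not be closed or bounded. Let $g=(g_1,\dots,g_r)$ be an affine map over $\F$ whose components are positive on $\cC$. For $y=(y^-,y^+)\in\R_{>0}^{2r}$, put
\[
 Z(y):=\pi\{x\in\cC:y^-\le g(x)\le y^+\}.
\]
We study these sets along the curves $y=t^a:=(t^{a_1},\dots,t^{a_{2r}})$, where $a=(a^-,a^+)$.

With $D$ as in \eqref{eq:D}, let $\Phi$ be the finite set of linear forms
\[
 a\longmapsto\alpha^\T a/j,\qquad
 \alpha\in\Z^{2r},\quad\norm\alpha_\infty\le D,\quad j\in\{1,\dots,D\}.
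\]
A \emph{wall form} is a nonzero form that is either a difference of two members of $\Phi$, or a sum of at most $p+1$ members of $\Phi$ that each have nonnegative coefficients. The kernels of the wall forms cut $\R^{2r}$ into finitely many open cones, called \emph{chambers}. These depend only on $n,p,r,d$.

\begin{theorem}\label{thm:chambers}
Each chamber $\Gamma$ satisfies exactly one of the following.
\begin{enumerate}
\item There is a lattice flat $S$ such that, for every rational $a\in\Gamma$, the family $Z(t^a)\cap S$ is ample in $S$ and contains an integer point for all large $t$.
\item For every rational $a\in\Gamma$, the set $Z(t^a)$ has no integer point for all large $t$, and no section by a lattice flat is ample.
\end{enumerate}
\end{theorem}

\begin{proof}
The argument has five steps. Throughout, $a$ and $a'$ are rational points of $\Gamma$. Restricting to a lattice flat only adds linear equations, so Steps 1--4 apply to every such section with the same chambers.

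\emph{Step 1: feasibility of the relaxation.}
For distinct monomials $y^\alpha$ of degree at most $D$, the numbers $\alpha^\T a$ are distinct, and their order is the same throughout $\Gamma$. A nonzero polynomial of degree at most $D$ thus has a nonzero eventual sign along $t^a$, independent of $a$. The set $\{y:Z(y)\ne\emptyset\}$ is described by such polynomials. Hence $Z(t^a)$ is either eventually empty for every $a$, or eventually nonempty for every $a$.

This proves the theorem in the first case, and also when $p=0$. In Steps 2--4 we assume that the second case holds, that $p\ge1$, and that $\pi\cC$ has nonempty interior.

\emph{Step 2: comparison of scales.}
Write $N_y(\ell)=\sup_{Z(y)}|\ell|$ and let $y=t^a$ with $t$ large. Applying Step 1 to a nearby point with larger $a^-$ and smaller $a^+$, we find $x_0\in\cC$ with $2y^-\le g(x_0)\le y^+/2$. Let $x\in\cC$ satisfy $g(x)\le Ky^+$, where $K\ge1$, and put $s=1/(2K)$. Since $g(x)>0$, the point $x_s=(1-s)x_0+sx$ satisfies $y^-\le g(x_s)\le y^+$. Solving for $x$ gives
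\begin{equation}\label{eq:compare}
 |\ell(\pi x)|\le4K\,N_y(\ell)\qquad\text{for every affine }\ell.
\end{equation}

An affine function vanishing on $Z(y)$ therefore vanishes on $\pi\cC$, so $Z(y)$ has nonempty interior. Inequality \eqref{eq:compare} also shows that each family $Z(t^a)$ is doubling, with a space $E$ independent of $a$, and that the weights satisfy
\begin{equation}\label{eq:monotone}
 w_{a'}(\ell)\le w_a(\ell)+\max\{0,a_1'-a_1,\dots,a_{2r}'-a_{2r}\}.
\end{equation}
Thus $w_a(\ell)$ is Lipschitz and coordinatewise nondecreasing in $a$.

\emph{Step 3: linearity of the weights.}
Fix $\ell\in E\setminus\{0\}$. The set $\{(y,s):s\in\ell(Z(y))\}$ is described by finitely many nonzero polynomials of degree at most $D$. By Step 1, none of them vanishes identically in $s$ when $y=t^a$ and $t$ is large.

Choose semialgebraically an endpoint $s(t)$ of the interval $\ell(Z(t^a))$ of largest modulus. Then $s(t)\sim\kappa t^w$, with $w=w_a(\ell)$ and $\kappa\ne0$. Being an endpoint, $s(t)$ satisfies $P(t^a,s(t))=0$ for one of the describing polynomials and all large $t$. The terms of highest order must cancel. So $P$ has distinct monomials $y^\alpha s^j$ and $y^{\alpha'}s^{j'}$ with
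\[
 \alpha^\T a+jw=\alpha'^\T a+j'w.
\]
By Step 1, $j\ne j'$. Hence $w_a(\ell)=\varphi(a)$ for some $\varphi\in\Phi$.

By \eqref{eq:monotone}, the weight extends continuously to the connected set $\Gamma$, on which distinct members of $\Phi$ never agree. Therefore
\[
 w_a(\ell)=\varphi_\ell(a)
\]
for a single $\varphi_\ell\in\Phi$, and this form has nonnegative coefficients.

Suppose that $\varphi_\ell=0$. Write $P=\sum_\alpha y^\alpha P_\alpha(s)$ and divide the equation $P(t^a,s(t))=0$ by the dominant power $t^{\alpha^\T a}$. In the limit, $\kappa$ is a root of the nonzero polynomial $P_\alpha$. Only finitely many such roots occur, so
\begin{equation}\label{eq:uniform}
 N_{t^a}(\ell)\le K_\ell\quad\text{for all large }t,
 \qquad\text{with $K_\ell$ independent of }a.
\end{equation}

\emph{Step 4: reduction of dimension.}
The order of the weights is constant on $\Gamma$, so the adapted bases are the same for all $a$. Thus $\deg_aV$ is a fixed sum of at most $p+1$ forms $\varphi_\ell$. It either vanishes identically or has a constant nonzero sign on $\Gamma$. There are three possibilities.

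First, some rational $V\subset E$ may have negative degree. Choose one of least dimension. By Theorem~\ref{thm:points}(ii), for every $a$ the integer points of $Z(t^a)$ eventually lie in the common zero set of $V$. This set is empty or a proper affine subspace.

Second, some rational $V$ with $\R\one\subsetneq V\subset E$ may have degree identically zero. The forms being summed have nonnegative coefficients, so each of them is zero. Hence $\varphi_\ell=0$ for a nonconstant integer function $\ell\in V$. By \eqref{eq:uniform}, the integer points eventually lie in the hyperplanes $\ell=k$, where $k\in\Z$ and $|k|\le K_\ell$.

Otherwise \eqref{eq:ample} holds for every $a$. Theorem~\ref{thm:points}(i) then gives alternative (i) with $S=\R^p$.

\emph{Step 5: induction.}
In the first two cases of Step 4, and also when $\pi\cC$ has empty interior, there are finitely many proper lattice flats, independent of $a$, whose union eventually contains $Z(t^a)\cap\Z^p$. Apply induction on the dimension to each of them. If one satisfies (i), so does $\cC$. If none does, then $Z(t^a)$ eventually has no integer point. No section can then be ample. This is clear for a point, and an ample section of positive dimension is doubling by Step 2 and contains integer points by Theorem~\ref{thm:points}(i).
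\end{proof}

Call a chamber \emph{occupied} if it satisfies (i). Write $\Log_t$ for the coordinatewise logarithm to base $t$.

\begin{theorem}\label{thm:limit}
As $t\to\infty$, the sets $\Log_t g(\cC_\Z)$ converge in the sense of Painlev\'e--Kuratowski to
\[
 \Sigma:=\{\beta\in\R^r:(\beta,\beta)\in\overline\Gamma
 \text{ for some occupied chamber }\Gamma\}.
\]
In particular, the limit exists and is a finite union of rational polyhedral cones.
\end{theorem}

\begin{proof}
Suppose $\Log_{t_k}g(x_k)\to\beta$, with $x_k\in\cC_\Z$ and $t_k\to\infty$. Arbitrarily near $(\beta,\beta)$ there are rational points $a$, off the walls, with $a^-<\beta<a^+$. For each of them $\pi x_k\in Z(t_k^a)$ for large $k$, so its chamber is occupied. There are finitely many chambers, and hence $\beta\in\Sigma$.

Conversely, let $\beta\in\Sigma$ and $\eps>0$. Choose a rational point of an occupied chamber within $\eps$ of $(\beta,\beta)$ in the maximum norm. For every large $t$, Theorem~\ref{thm:chambers} provides $x\in\cC_\Z$ with $\norm{\Log_tg(x)-\beta}_\infty\le\eps$.
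\end{proof}

The Subspace Theorem does not tell us how large $t$ must be. The limit can nevertheless be computed, by the Galois descent argument used in \cite{FW}.

\begin{proposition}\label{prop:compute}
For $\F=\A$, there is an algorithm that computes $\Sigma$ from $\cC$ and $g$.
\end{proposition}

\begin{proof}
Choose one rational $a$ in each chamber and follow the recursion above. Quantifier elimination decides eventual emptiness. It also computes the affine hull of $\pi\cC$, the bounded affine functions, and their filtration by weight, since the weights on $E$ are among the numbers $\varphi(a)$. Linear algebra over a number field extracts rational subspaces and lattice flats. It remains to search for a rational subspace of negative degree.

For subspaces over $\overline\Q$, let $\overline{\deg}\,V$ be the average of the degrees with respect to the Galois conjugates of the chain $(E_\tau)$. It agrees with $\deg$ on rational subspaces. If $\tau_1<\dots<\tau_s$ are the weights, then
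\[
 \deg V=\tau_s\dim V-\sum_{i<s}(\tau_{i+1}-\tau_i)\dim(V\cap E_{\tau_i}).
\]
Thus $\overline{\deg}$ is submodular, and its minimizers are closed under intersection. The smallest minimizer $V_*$ is Galois invariant, hence rational. Elimination over $\overline\Q$ determines its dimension and degree, and enumeration of rational subspaces then finds it.

If $V_*\ne0$, apply Theorem~\ref{thm:points}(ii) and recurse. If $V_*=0$ and a nonconstant integer function $\ell$ has weight at most zero, compute an eventual bound on $N_{t^a}(\ell)$ and branch on its values. In the remaining case the family is ample, by Step 4.
\end{proof}

\section{Mixed-integer attainment boundary}\label{sec:boundary}

We return to \eqref{eq:values}. In this section and the next, $C\subset\R^n$ is closed, convex, and semialgebraic over $\F$, described by polynomials of degree at most $d$. We assume that $c\in\F^n$ and $C_\Z\ne\emptyset$.

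\begin{theorem}\label{thm:trichotomy}
The value $v$ belongs to $\F\cup\{-\infty\}$, and exactly one of the following holds.
\begin{enumerate}
\item $v=-\infty$, and $v_R=-R^{\gamma+o(1)}$ for a rational $\gamma\in(0,1]$.
\item $v$ is finite and attained.
\item $v$ is finite and unattained, and $v_R-v=R^{-\nu+o(1)}$ for a rational $\nu>0$.
\end{enumerate}
The exponents lie between $d^{-O(n)}$ and $d^{O(n)}$, in a finite set depending only on $n$ and $d$. For $\F=\A$, the value, the alternative, and the exponent are computable.
\end{theorem}

\begin{proof}
\emph{Step 1: a section without integrality gap.}
Choose a lattice flat $S$ of least dimension on which the mixed-integer infimum equals $v$. Let $v^S$ be the continuous infimum over $C_S:=C\cap\pi^{-1}S$, and put
\[
 Q_\tau:=\pi\{x\in C_S:c^\T x\le\tau\}.
\]
If $S$ is a point, then $v^S=v$. Otherwise fix $\tau>v$. If $Q_\tau$ had empty interior or finite lattice width in $S$, its integer points would lie in finitely many smaller lattice flats. One of these would have infimum $v$, contrary to the choice of $S$.

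So $Q_\tau$ has nonempty interior and infinite lattice width. For each $\tau'>v^S$, the set $Q_{\tau'}$ contains a homothetic copy of $Q_\tau$, and hence an integer point. Thus again $v=v^S$, which belongs to $\F\cup\{-\infty\}$.

\emph{Step 2: solutions of polynomial size.}
Take $\tau=v+1$ if $v$ is finite, and $\tau=0$ otherwise. Choose a semialgebraic curve $x(t)\in C_S$ of cost at most $v+1/t$, respectively $-t$. Suppose $\dim S\ge1$, and put
\[
 X_s:=\{x\in C_S:c^\T x\le\tau,\ \norm x\le s\}.
\]
The sets $\pi X_s$ are bounded and increase to $Q_\tau$. For large $s$ they form a doubling family in $S$ with nonnegative weights. Every nonconstant integer function is unbounded on $Q_\tau$ and so has positive weight. The family is therefore ample, and $\lw(\pi X_s)\ge s^\eps$ for large $s$.

For $s=t^{2/\eps}$, the projection of $(1-1/t)x(t)+X_s/t$ has lattice width at least $t$. This set thus contains a mixed-integer point. If $S$ is a point, use $x(t)$ itself. In either case there is $B$ such that, for large $t$,
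\begin{equation}\label{eq:poly}
 v_{t^B}\le v+2/t,\qquad\text{respectively}\qquad v_{t^B}\le1-t.
\end{equation}

\emph{Step 3: the opposite bound.}
If $v$ is finite and unattained, the function
\[
 \phi(z,k):=\min\{c^\T x-v:x\in C,\ \pi x=z,\ \norm x\le k\}
\]
is semialgebraic over $\F$ and positive at the integer points of its domain. Lemma~\ref{lem:liouville} with $k=\lceil R\rceil$ gives $v_R-v\ge R^{-B'}$ for some $B'$ and all large $R$. If $v=-\infty$, we simply use $-v_R\le\norm cR$.

\emph{Step 4: existence of the exponent.}
Let $v$ be finite and unattained. By Steps 2 and 3, the number $e:=\liminf_{R\to\infty}\log_R(v_R-v)$ is finite and negative. Apply Theorem~\ref{thm:limit} to
\[
 \cC=\{(x,R,\eta):x\in C,\ \norm x\le R,\ c^\T x\le v+\eta,\ R>0,\ \eta>0\},
 \qquad g=(R,\eta).
\]
Since $\Sigma$ is the upper limit, $(1,e)\in\Sigma$. Since it is also the lower limit, $(1,\beta)\in\Sigma$ implies $v_{t^{1+\eps}}-v\le t^{\beta+\eps}$ for every $\eps>0$ and all large $t$. Hence $\limsup\log_R(v_R-v)\le\beta$. It follows that
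\[
 \lim_{R\to\infty}\log_R(v_R-v)=e=\min\{\beta:(1,\beta)\in\Sigma\},
\]
and we put $\nu=-e$.

If $v=-\infty$, replace the constraint $c^\T x\le v+\eta$ by $c^\T x\le-\eta$. The same argument, with upper and lower bounds interchanged, shows that $\log_R(-v_R)$ converges to $\gamma=\max\{\beta:(1,\beta)\in\Sigma\}\in(0,1]$.

\emph{Step 5: size of the exponent.}
The nonzero number $-\nu$, respectively $\gamma$, is an endpoint of an interval $\{\beta:(1,\beta,1,\beta)\in\overline\Gamma\}$. So it solves an equation $A_0+A_1\beta=0$, with $A_0A_1\ne0$, obtained by restricting a wall form. This proves rationality and finiteness of the list.

For a difference of two members of $\Phi$, the nonzero numbers $|A_i|$ lie in $[D^{-2},4D]$. For a sum of forms with nonnegative coefficients, they lie in $[D^{-1},2(p+1)D]$. The exponent and its reciprocal are therefore at most $4(p+1)D^3$, where $D=D(n+2,d)$.

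\emph{Step 6: computation.}
Find a feasible point by enumerating $\Z^p$, and fix a rational $\tau$ above its cost. Starting from $S=\R^p$, discard $S$ if $v^S\ge\tau$. If $\dim S\ge1$ and $Q_\tau$ has empty interior or finite lattice width, branch as in Step 1. Otherwise record $v^S$, which is the mixed-integer infimum on $S$. These operations need only quantifier elimination and linear algebra, and the least recorded number is $v$.

Attainment is a feasibility question, decided by \cite{KP} or by Proposition~\ref{prop:compute} with $g=1$. That proposition and Step 4 also give the exponent.
\end{proof}

\begin{remark}
The order of the bounds cannot be improved. On the continuous set given by $x\ge0$, $x_1x_2\ge1$, and $x_{i+1}\ge x_i^d$ for $2\le i<n$, the objectives $x_1$ and $x_n$ have exponents $d^{-(n-2)}$ and $d^{n-2}$. Neither the number of constraints nor the degree of the number field containing the data enters Theorem~\ref{thm:trichotomy}.
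\end{remark}

\section{Scaling laws with integer variables}\label{sec:laws}

Following \cite{Nguyen}, call $h\in\R^n$ an \emph{inward tilt} if $h^\T u>0$ for every nonzero recession direction $u$ of $C$ with $c^\T u=0$.

\begin{theorem}\label{thm:laws}
Suppose that $v$ is finite and unattained, with exponent $\nu$. The following hold as $\eta,\lambda,\mu\downarrow0$.
\begin{enumerate}
\item The least norm of a point of $C_\Z$ with cost at most $v+\eta$ is $\eta^{-1/\nu+o(1)}$.
\item For $q>0$, the minimum of $c^\T x-v+\lambda\norm x^q$ on $C_\Z$ is $\lambda^{\nu/(\nu+q)+o(1)}$. Every minimizer has norm $\lambda^{-1/(\nu+q)+o(1)}$.
\item For an inward tilt $h$, the minimum $m(\mu)$ of $(c+\mu h)^\T x-v$ on $C_\Z$ is attained and equals $\mu^{\nu/(\nu+1)+o(1)}$. Every minimizer has norm $\mu^{-1/(\nu+1)+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows by inverting the monotone function $v_R$. Put $\Delta(x)=c^\T x-v$. In (ii), minimizers exist by coercivity, and comparison with the radius $R=\lambda^{-1/(\nu+q)}$ shows that they satisfy
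\begin{equation}\label{eq:near}
 \Delta(x)+\lambda\norm x^q\le\lambda^{\nu/(\nu+q)+o(1)}.
\end{equation}
Any points of $C_\Z$ satisfying \eqref{eq:near} tend to infinity, since $v$ is unattained. The penalty term gives the upper bound on their norm. The inequality $\Delta(x)\ge\norm x^{-\nu+o(1)}$ gives the lower bound, and then the lower bound on the value.

For (iii), let $C'=C\cap\{\Delta\ge0\}$, which contains $C_\Z$. By compactness, there is $\mu_0>0$ such that $c+\mu_0h$ is positive on all nonzero recession directions of $C'$. Hence $\Delta(x)+\mu_0h^\T x$ grows at least linearly in $\norm x$ on $C'$. Taking convex combinations with $\Delta$, we obtain constants $\sigma,K>0$ such that
\begin{equation}\label{eq:coercive}
 \sigma(\Delta(x)+\mu\norm x)-K\mu
 \le\Delta(x)+\mu h^\T x\le K(\Delta(x)+\mu\norm x)
\end{equation}
for $x\in C'$ and $0<\mu\le\mu_0/2$. The term $K\mu$ is negligible because $\nu/(\nu+1)<1$. The argument for (ii) now applies with $q=1$ and $\lambda=\mu$.
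\end{proof}

The volume criterion also gives a condition under which integrality preserves the leading constant.

\begin{theorem}\label{thm:constant}
Let $p\ge1$, suppose that $v^0:=\inf_Cc^\T x$ is finite and unattained, and let $h\in\F^n$ be inward. Put $G_\mu(x)=(c+\mu h)^\T x-v^0$ and $m^0(\mu)=\min_CG_\mu$. If the family
\[
 Z_t:=\pi\{x\in C:G_{1/t}(x)\le2m^0(1/t)\}
\]
is ample, then $v=v^0$ and $m(\mu)=(1+O(\mu^\eps))\,m^0(\mu)$ for some $\eps>0$.
\end{theorem}

\begin{proof}
By the continuous case of Theorem~\ref{thm:laws} and \eqref{eq:coercive}, $G_\mu$ is positive and coercive on $C$ for small $\mu>0$. It is affine in $\mu$, and $G_0,G_{2\mu}\ge0$. Hence $\frac12G_\mu\le G_{\mu/2}\le\frac32G_\mu$ on $C$.

If $G_\mu(x)\le2m^0(\mu)$, it follows that $G_{\mu/2}(x)\le6m^0(\mu/2)$. For a minimizer $x_0$ of $G_{\mu/2}$, the point $(4x_0+x)/5$ then has value at most $2m^0(\mu/2)$. Thus $N_t\le9N_{2t}$, and the family is doubling.

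Theorem~\ref{thm:points}(i) gives $\lw(Z_{1/\mu})\ge\mu^{-\eps}$. Contract the sublevel set toward a minimizer of $G_\mu$ by the factor $s=2\Flt(p)\mu^\eps$. The result contains a mixed-integer point, at which $G_\mu\le(1+s)m^0(\mu)$. By \eqref{eq:coercive} for the relaxation, the costs of these points tend to $v^0$. Both assertions follow.
\end{proof}

\section{Ellipsoidal second-order cone programs in integers}\label{sec:ellipsoid}

Let $\delta>0$, $H\succ0$, and $b$ have entries in $\F$, with $b^\T H^{-1}b=1$. Consider
\begin{equation}\label{eq:socp}
 \inf\bigl\{z_0+b^\T z:\ z_0\ge\sqrt{\delta^2+z^\T Hz},\ (z_0,z)\in\Z^{1+n}\bigr\}.
\end{equation}
Its relaxation is the boundary problem of \cite{Nguyen}, which has value zero, exponent $1$, and escape direction $u=(1,-H^{-1}b)$. Let $W$ be the smallest rational space of linear forms containing the objective. Its dimension $k$ is the dimension over $\Q$ of the span of $1,b_1,\dots,b_n$.

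\begin{theorem}\label{thm:ellipsoid}
If $k=1$, the value of \eqref{eq:socp} is positive and attained. If $k\ge2$, the value is zero and unattained, and
\[
 \nu=\begin{cases}
 \dfrac{k-1}{k+1},&\text{if every form in $W$ vanishes at }u,\\[6pt]
 1,&\text{otherwise}.
 \end{cases}
\]
If $k\ge2$ and $H$ is rational, then $\nu=1$.
\end{theorem}

\begin{proof}
The convex set contains arbitrarily large balls, so \eqref{eq:socp} is feasible. The objective is positive on this set. For $k=1$ it takes values in a discrete group at integer points, which proves the first assertion.

Let $k\ge2$, and put $\ell_\pm=z_0\mp b^\T z$. The matrix $H-bb^\T$ is positive semidefinite of rank $n-1$. So there are linear forms $f=(f_1,\dots,f_{n-1})$ such that the constraint reads
\[
 \ell_-\ell_+\ge\delta^2+\norm f^2,\qquad\ell_\pm>0.
\]
The objective is $\ell_-$, and the space $u^\perp$ of forms vanishing at $u$ is spanned by $\ell_-$ and the $f_i$.

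For rational $\theta>1$, let $Z_t$ be the part of the convex set on which $\ell_-\le t^{-1}$ and $\ell_+\le t^\theta$. Since $\norm{(z_0,z)}\asymp\ell_-+\ell_+$ on the convex set, this corresponds to accuracy $1/t$ and radius of order $t^\theta$. In the coordinates $(t\ell_-,\,t^{(1-\theta)/2}f,\,t^{-\theta}\ell_+)$, the sets $Z_t$ stay bounded and eventually contain a fixed ball. Hence the family is doubling, and $\ell_-,\one,f_i,\ell_+$ is an adapted basis, with weights
\[
 -1,\qquad0,\qquad(\theta-1)/2,\qquad\theta.
\]

The spaces in \eqref{eq:ample} are $\R\one\oplus W'$, where $W'$ is a nonzero rational space of linear forms. Their degree is $\deg W'$. If $\ell_-\notin W'$, this degree is positive. If $\ell_-\in W'$ and $W'\not\subset u^\perp$, it is at least $\theta-1>0$. In the remaining case $W\subset W'\subset u^\perp$, and
\[
 \deg W'=-1+(\dim W'-1)(\theta-1)/2.
\]
Put $\theta_*=(k+1)/(k-1)$ if $W\subset u^\perp$, and $\theta_*=1$ otherwise. The family is ample for $\theta>\theta_*$. Thus the value is zero and $\nu\ge1/\theta_*$. The inequality $\ell_-\ell_+\ge\delta^2$ gives $\nu\le1$.

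Suppose $W\subset u^\perp$ and $1<\theta<\theta_*$. Then $\deg W<0$, while the proper rational subspaces of $W$ omit $\ell_-$ and have nonnegative degree. By Theorem~\ref{thm:points}(ii), $\ell_-$ eventually vanishes at all integer points of $Z_t$. There are therefore no such points, and $\nu=1/\theta_*$.

Finally, the quadratic form $(a',b')\mapsto a'^2-b'^\T H^{-1}b'$ is negative semidefinite on $u^\perp$, with null line $\R\ell_-$. If $W\subset u^\perp$, this line is the radical of the restriction to $W$. For rational $H$ the radical is rational, which forces $k=1$.
\end{proof}

\begin{example}
Take $b=-(1,\omega_2,\dots,\omega_n)$ with algebraic $\omega_i$, and $z^\T Hz=(b^\T z)^2+z_2^2+\dots+z_n^2$. Then $u=(1,1,0,\dots,0)$ is rational, so $W\subset u^\perp$. Every $k$ from $2$ to $n$ occurs in this way. For instance,
\[
 \inf\Bigl\{z_0-z_1-\sqrt2z_2:\
 z_0\ge\sqrt{1+(z_1+\sqrt2z_2)^2+z_2^2},\ (z_0,z_1,z_2)\in\Z^3\Bigr\}
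\]
has $\nu=1/3$. Adding $\mu z_0$ to the objective gives value $\mu^{1/4+o(1)}$ and minimizers of norm $\mu^{-3/4+o(1)}$. For the relaxation the corresponding orders are $\mu^{1/2}$ and $\mu^{-1/2}$.
\end{example}

\section{Diophantine interpretation}\label{sec:roth}

For irrational $\xi$, consider the program
\begin{equation}\label{eq:roth}
 \inf\{y:\ |z_2-\xi z_1|\le y,\ z_1\ge1,\ z_1,z_2\in\Z\}.
\end{equation}
Its value is zero and unattained. Up to constant factors in the radius, its truncated value is
\[
 \psi(R):=\min\{\operatorname{dist}(z\xi,\Z):z\in\Z,\ 1\le z\le R\}.
\]
The denominators $q_j$ of the continued fraction convergents of $\xi$ satisfy, for large $j$,
\begin{equation}\label{eq:cf}
 \psi(q_j-1)>\frac1{2q_j}.
\end{equation}
This example shows that arithmetic of considerable strength is needed for Theorem~\ref{thm:trichotomy}, even with rational data.

\begin{proposition}
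The existence of the exponent for rational semidefinite programs with two integer variables implies Roth's theorem \cite{Roth}: for each real algebraic irrational $\xi$ and each $\eps>0$, one has $\operatorname{dist}(z\xi,\Z)\ge z^{-1-\eps}$ for all large integers $z$.
\end{proposition}

\begin{proof}
Let $P$ be the minimal polynomial of $\xi$, of degree $k$, and let $[\alpha,\beta]$ be a rational interval in which $\xi$ is its only root. For a linear functional $L$ on polynomials of degree at most $2k$, impose
\[
 L(f^2)\ge0\quad(\deg f\le k),\qquad
 L\bigl((X-\alpha)(\beta-X)f^2\bigr)\ge0\quad(\deg f<k).
\]
These are rational linear matrix inequalities in the moments $L(X^i)$. By the classical solution of the truncated Hausdorff moment problem, they hold exactly when $L$ is integration against a nonnegative measure on $[\alpha,\beta]$. The further conditions $L(P^2)=0$ and $L(1)=z_1$ force $L(X^i)=z_1\xi^i$.

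Replacing $\xi z_1$ by $L(X)$ turns \eqref{eq:roth} into a rational semidefinite program, whose nearly optimal points have norm $\asymp z_1$. If its exponent exists, then $\psi(R)=R^{-\nu+o(1)}$. By \eqref{eq:cf}, $\nu\le1$, which is Roth's inequality.
\end{proof}

\begin{remark}
Three limitations of the results are unavoidable. First, some condition on the coefficients is necessary. For a Liouville number $\xi$, the lower limit of $\log_R\psi(R)$ is $-\infty$, while its upper limit is at least $-1$.

Second, $R^{-\nu+o(1)}$ cannot in general be replaced by an asymptotic formula $\kappa R^{-\nu}$. For $\xi=\sqrt2$, the truncated value drops by the factor $1+\sqrt2$ at each convergent.

Third, Theorem~\ref{thm:limit} requires convexity. By Matiyasevich's theorem \cite{Mat}, the set $\{2^{2^j}:j\ge0\}$ is a coordinate projection of the integer points of a rational hypersurface. Its logarithmic upper limit is $[0,\infty)$ and its logarithmic lower limit is $\{0\}$.
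\end{remark}

\end{document}
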